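# The Price of Inventory Projection in Dual-Sourcing Systems: Exact Long Lead Time Order for Integer Demand and Generic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Projected Expedited Inventory Position (PEIP) policy approaches optimality in a periodic review dual-sourcing system as the lead time difference $l$ grows with all other parameters fixed. Demand is i.i.d. with finite mean, orders are real-valued, and we assume that the best Tailored Base-Surge (TBS) policy orders more than the minimum demand. Let $\gamma<1$ be the Chernoff rate of that policy. We prove that the best PEIP policy has optimality gap $O(l^{-3/2}\gamma^l)$, which improves the known exponential rate. For integer-valued demand and almost every expediting premium that meets our assumption, we prove a matching lower bound. This bound holds even against TBS: at all sufficiently long lead times, every PEIP policy costs strictly more than the best TBS policy. Both results carry over, under the corresponding assumptions, to projected inventory level and constant order policies for lost sales.

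**Key words:** dual-sourcing; projection policies; long lead times; lower bounds; convergence rates

## 1. Introduction

A firm with a cheap, slow supplier and an expensive, fast one must decide how strongly its regular orders should react to the state of its inventory. The Tailored Base-Surge (TBS) policy does not react at all. It places a constant regular order and expedites up to a fixed level. The Projected Expedited Inventory Position (PEIP) policy of Moradi et al. (2026) expedites in the same way, but chooses each regular order so that a forecast of the expedited inventory position, computed from the whole pipeline, meets a target.

The available evidence favors projection. PEIP beats TBS on all 360 instances of Moradi et al. (2026), which have negative binomial demand and lead times of at most five periods. For lost sales with exponential demand, the related Projected Inventory Level (PIL) policy is at least as good as a constant order at every lead time (van Jaarsveld and Arts 2024).

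Moradi et al. (2026) also prove that PEIP becomes optimal as the lead time difference $l$ grows. Let $\varphi^*$ be the best TBS order, assumed to exceed the minimum of the demand $D$, and put
$$\gamma=\min_{z\ge0}\mathbb E\big[e^{z(\varphi^*-D)}\big],$$
with minimizer $z^*$. For demand with finite variance, their Theorem 2 bounds the optimality gap by $O(l\,\tilde\gamma^{\,l})$. The best base it allows is $\tilde\gamma=\mathbb E[e^{z^*(\varphi^*-D)/2}]$, which is strictly larger than $\gamma$.

This raises two questions. How far can the rate be improved? And does projection remain at least as good as a constant order when the lead time is long? We answer both for integer demand. Let $C^{P*}(l)$, $C^{T*}$ and $C^*(l)$ be the cost-rates of the best PEIP policy, the best TBS policy and an optimal policy. For almost every expediting premium at which $\varphi^*$ exceeds the minimum demand, there are constants $0<\kappa<K$ such that, for all large $l$,
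$$\kappa\, l^{-3/2}\gamma^l\;\le\; C^{P*}(l)-C^{T*}\;\le\; C^{P*}(l)-C^*(l)\;\le\; K\, l^{-3/2}\gamma^l .$$
The gap is thus determined up to a constant factor, and the ranking of the two policies is eventually the reverse of the one observed at short lead times.

The mechanism is as follows. With integer demand, the TBS cost has corners at rational order quantities, and the optimum almost always lies at one of them. At a corner, small fluctuations in the regular order have a first order cost. PEIP cannot avoid such fluctuations, because it offsets every change in its forecast, and a single demand observation moves the forecast by an amount of order $l^{-3/2}\gamma^l$. The benefit of reacting is of smaller order.

We make three contributions. Each assumes that orders are real-valued and that the best constant order exceeds the minimum demand.

1. We prove the upper bound $O(l^{-3/2}\gamma^l)$ for every demand distribution with finite mean (Theorem 1). The main tool is a pathwise stability estimate for projected orders.
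2. We prove the matching lower bound for integer demand, over all PEIP parameters, under a corner condition (Theorem 2). The condition holds for almost every premium (Proposition 3). The lower bound against TBS fails when demand has a bounded density (Proposition 4).
3. We prove both bounds for PIL, the lower bound again for integer demand and almost every penalty (Theorem 3). The dominance theorem of van Jaarsveld and Arts (2024) therefore does not extend to general demand.

Section 2 discusses earlier work and Section 3 states the model. Section 4 establishes the stability estimate. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats lost sales, Section 8 gives an example, and Section 9 concludes.

## 2. Positioning in the Literature

Constant orders are asymptotically optimal for lost sales with long lead times (Goldberg et al. 2016), with an exponentially small gap (Xin and Goldberg 2016). For dual sourcing, Allon and Van Mieghem (2010) and Janakiraman et al. (2015) analyze the TBS policy, and Xin and Goldberg (2018) prove that it is asymptotically optimal. Chen et al. (2026) obtain an exponential rate by building a dual solution from the TBS optimality conditions. Section 5 uses their idea. We give a direct construction and keep the complementary slackness terms, since these terms produce our lower bound.

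The PIL policy is due to van Jaarsveld and Arts (2024), and Moradi et al. (2025) compare it with constant orders beyond exponential demand. Tong and Xu (2026) cite a preprint of Yuan, Guan and Jiang for an exponential guarantee for PIL; we have not seen that preprint. Hu (2027) studies guarantees for other dual-sourcing policies that are uniform over all parameters. We know of no earlier lower bound on the long lead time gap of a projection policy.

The closest work is Moradi et al. (2026). We use their attainment and stationarity results, and inequality (9) below is their contraction inequality. They apply it in steady state, which leads to second moments of the forecast error. We apply it to a frozen order path driven by an independent copy of demand. This gives a pathwise bound and allows the base $\gamma$.

Several other ingredients are classical. Survival probabilities of order $n^{-3/2}\gamma^n$ appear in Iglehart (1974). The envelope condition in Section 4 is that of Cruz (1991). The locking of an optimum onto rational values resembles the devil's staircases of Aubry (1983). The link between lost sales and dual sourcing is due to Sheopuri et al. (2010).

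## 3. Notation and Problem Formulation

We use the model of Moradi et al. (2026). Demands $D_t$ are i.i.d., non-negative and non-degenerate, with mean $\mu<\infty$ and essential infimum $d_0$. Write $\mathbf D^k=D_1+\dots+D_k$, and $x[s,t]=x_s+\dots+x_t$ for any sequence $x$. The expedited and regular lead times are $l^e\ge0$ and $l^e+l$. The expediting premium, holding cost and backlog cost are $c,h,p>0$.

The regular order $Q_t$ and the expedited order $Q_t^e$ are non-negative real numbers. They are measurable with respect to the history $\mathcal F_t$, which contains all demands before period $t$ and is independent of the remaining ones. The expedited inventory position after ordering satisfies
$$Y_t=Y_{t-1}+Q_{t-l}-D_{t-1}+Q_t^e. \tag{1}$$
Let $G(y)=h\mathbb E(y-\mathbf D^{l^e+1})^++p\mathbb E(\mathbf D^{l^e+1}-y)^+$. The cost-rate of a policy $u$ is
$$C^u=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\big[cQ^e_t+G(Y_t)\big],$$
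and $C^*(l)=\inf_uC^u$.

If a policy expedites up to the level $S$, its overshoot $O_t=Y_t-S$ satisfies $O_t=(O_{t-1}+Q_{t-l}-D_{t-1})^+$. Its stationary cost-rate is
$$c(\mu-\mathbb EQ_t)+\mathbb EG(S+O_t). \tag{2}$$

The symbols $K<\infty$, $\kappa>0$ and $\theta\in(0,1)$ denote constants that may change from line to line. They depend neither on $l$ nor on the policy under consideration. We write $\|\cdot\|_a$ for the $L^a$ norm.

### 3.1. The TBS Policy

TBS uses a constant regular order $\varphi\in[0,\mu)$. Its stationary overshoot is
$$O_t^\varphi=\sup_{k\ge0}\{k\varphi-D[t-k,t-1]\},$$
which is distributed as the maximum of the walk $W_k^\varphi=k\varphi-\mathbf D^k$. By Spitzer (1956),
$$\mathbb EO^\varphi=\sum_{n\ge1}\frac1n\,\mathbb E(W_n^\varphi)^+ . \tag{3}$$
Hence $\varphi\mapsto\mathbb EO^\varphi$ is a continuous increasing bijection from $(d_0,\mu)$ onto $(0,\infty)$. Define
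$$H(\varphi)=\min_S\mathbb EG(S+O^\varphi),\qquad C^T(\varphi)=c(\mu-\varphi)+H(\varphi).$$

**Assumption 1.** *The function $C^T$ attains its minimum $C^{T*}$ over $[0,\mu)$ at some $\varphi^*\in(d_0,\mu)$.*

This is the condition $V_\infty>0$ of Moradi et al. (2026).

### 3.2. The PEIP Policy

Let $f(o;q_1,\dots,q_n)=\mathbb E\tilde O_n$, where $\tilde O_0=o$ and $\tilde O_k=(\tilde O_{k-1}+q_k-D_k)^+$. The PEIP policy with parameters $(S,V)$ expedites up to $S$ and chooses $Q_t$ so that
$$f(O_t;Q_{t-l+1},\dots,Q_t)=V. \tag{4}$$
We use two facts from Moradi et al. (2026, Proposition 1 and Lemma 3), which hold for $V>0$ and finite mean demand.

- Once (4) has a non-negative solution, it has one in every later period.
- The chain $(O_t,Q_{t-l+1},\dots,Q_{t-1})$ then lives on a compact set and converges in distribution to a unique stationary law.

The cost-rate is therefore given by (2). We always take the stationary version, indexed by $t\in\mathbb Z$, and construct $O_t^\varphi$ from the same demands. Equation (4) implies $Q_t\le V+\mu$. The infimum $C^{P*}(l)$ is taken over all $S$ and $V$. It includes the boundary case $V=0$ and regular-only sourcing ($S=-\infty$).

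With $\sigma_k=\sum_{i\le k}(q_i-D_i)$, we have $\tilde O_n=\sigma_n+\max\{o,-\min_{1\le k\le n}\sigma_k\}$. Consequently,
$$f(o;q_1,\dots,q_n)-f(0;q_1,\dots,q_n)=\int_0^o\mathbb P\{x+\sigma_k\ge0,\ 1\le k\le n\}\,dx. \tag{5}$$

### 3.3. Random Walk Estimates

For $\varphi\in(d_0,\mu)$, the function $z\mapsto\mathbb Ee^{z(\varphi-D)}$ attains its minimum $\gamma_\varphi<1$ at some $z_\varphi>0$. For $x\ge0$, put
$$r_n(\varphi)=n^{-3/2}\gamma_\varphi^n,\qquad s_n^\varphi(x)=\mathbb P\{x+W_k^\varphi\ge0,\ 0\le k\le n\}.$$
We abbreviate $\gamma=\gamma_{\varphi^*}$ and $r_l=r_l(\varphi^*)=l^{-3/2}\gamma^l$. Appendix A proves the following standard estimates.

**Lemma 1.** *Fix $\varphi\in(d_0,\mu)$ and $z>z_\varphi$. For all $n\ge1$ and $x\ge0$,*
$$s_n^\varphi(x)\le Ke^{zx}r_n(\varphi),\qquad s_n^\varphi(0)\ge\kappa\, r_n(\varphi),\qquad \sum_{k\ge0}s_k^\varphi(x)\le K(1+x).$$

We also need a comparison of maxima. Suppose that $\varphi\le\psi<\mu$, $B\ge0$ and $q[1,k]\le k\psi+B$ for all $k$. Let $N=\max\{k\ge0:W_k^\psi+B\ge0\}$. Both suprema below are attained at indices at most $N$, so on every sample path
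$$\Big|\sup_{k\ge0}\{q[1,k]-\mathbf D^k\}-\sup_{k\ge0}W_k^\varphi\Big|\le\sum_{j=1}^N|q_j-\varphi|. \tag{6}$$
Chernoff's bound gives $\mathbb P\{N\ge j\}\le K\theta^j$.

## 4. The Stability of Projected Orders

In this section, fix $d_0<\underline\varphi\le\bar\varphi<\mu$. Since $\gamma_{\bar\varphi}<1$, continuity allows us to choose $z>z_{\bar\varphi}$, $a\in(1,2)$ and $\psi\in(\bar\varphi,\mu)$ with $\mathbb Ee^{az(\psi-D)}<1$. Then
$$\mathbb Ee^{azO^\psi}\le\sum_{k\ge0}\big(\mathbb Ee^{az(\psi-D)}\big)^k<\infty. \tag{7}$$
Take $l$ large enough that $\bar\varphi+2/l\le\psi$. Let $\varphi\in[\underline\varphi,\bar\varphi+1/l]$, consider PEIP with $V=\mathbb EO^\varphi$, and write $\varepsilon_t=Q_t-\varphi$. All constants and thresholds for $l$ in this section are uniform in $\varphi$ and $S$.

Call a non-negative sequence $(q_t)_{t\in\mathbb Z}$ *$(\psi,B)$-regulated* if any $k$ consecutive terms sum to at most $k\psi+B$.

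**Lemma 2.** *There is a constant $B$ such that, for all large $l$, the PEIP orders are almost surely $(\varphi+1/l,B)$-regulated.*

*Proof.* Let $A$ be the first index at which $W^\varphi$ attains its maximum. Then $W_A^\varphi\le\mu A$ and $\mathbb P\{A=k\}\le\mathbb P\{W^\psi_k\ge0\}\le\gamma_\psi^k$. Put $w_j=\mathbb P\{j<A\le l\}$.

Hold the orders fixed and take expectations over an independent walk. By (4) and the monotonicity of $f$ in $o$,
$$V\ge\mathbb E\max_{0\le k\le l}\Big\{W_k^\varphi+\sum_{j=0}^{k-1}\varepsilon_{t-j}\Big\}\ge\mathbb E[W_A^\varphi;A\le l]+\sum_{j\ge0}w_j\varepsilon_{t-j}.$$
The second inequality selects $k=A\mathbf 1\{A\le l\}$. Since $V=\mathbb EW_A^\varphi$,
$$\sum_{j\ge0}w_j\varepsilon_{t-j}\le\mathbb E[W_A^\varphi;A>l]\le K\theta^l. \tag{8}$$

Orders lie in $[0,B_0]$, where $B_0=\mathbb EO^\psi+\mu$. Shifting a window by $j$ periods therefore changes its order total by at most $jB_0$. Summing (8) over $k$ consecutive periods gives
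$$\Big(\sum_jw_j\Big)\,\varepsilon[t-k+1,t]\le kK\theta^l+B_0\sum_jjw_j .$$
The last sum is bounded. For large $l$, we also have $w_0\ge\mathbb P\{D<\underline\varphi\}-\mathbb P\{A>l\}\ge\kappa$ and $K\theta^l/\kappa\le1/l$. ∎

The next lemma concerns deterministic orders. It says that orders which keep the mean overshoot nearly constant are themselves nearly constant.

**Lemma 3.** *Let $q$ be a deterministic $(\psi,B)$-regulated sequence and let $(\hat D_t)$ be i.i.d. copies of $D$. Define*
$$\hat O_t=\sup_{k\ge0}\sum_{j=0}^{k-1}(q_{t-j}-\hat D_{t-j}),\qquad e_t=\mathbb E\hat O_t-\mathbb EO^\varphi .$$
*There are $K<\infty$ and $\varrho<1$, depending only on $\underline\varphi,\psi,B$ and the demand distribution, such that*
$$|q_t-\varphi|\le K\sum_{j\ge0}\varrho^j|e_{t-j}|.$$

*Proof.* In this proof, write $\varepsilon_t=q_t-\varphi$. Let $\hat O_t^\varphi$ be the same supremum with constant orders $\varphi$. Put $\hat\Delta_t=\hat O_t-\hat O_t^\varphi$ and $\Phi_t=\mathbb E\hat\Delta_t^2$.

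We first recall the argument of Moradi et al. (2026, Lemma 6). The inequality $(x^+-y^+)^2\le(x^+-y^+)(x-y)$ gives $\hat\Delta_t^2\le\hat\Delta_t(\hat\Delta_{t-1}+\varepsilon_t)$. Equivalently,
$$\hat\Delta_t^2\le\hat\Delta_{t-1}^2-(\hat\Delta_t-\hat\Delta_{t-1})^2+2\varepsilon_t\hat\Delta_t .$$
If $\hat D_t<\varphi$, then $\hat\Delta_t-\hat\Delta_{t-1}=\max\{\varepsilon_t,\,\hat D_t-\varphi-\hat O_{t-1}\}$. Because $\varepsilon_t\ge-\varphi$, this has absolute value at least $|\varepsilon_t|(1-\hat D_t/\varphi)$. With $\beta=\mathbb E[((1-D/\underline\varphi)^+)^2]>0$, we obtain
$$\Phi_t\le\Phi_{t-1}-\beta\varepsilon_t^2+2\varepsilon_te_t\le\Phi_{t-1}-\frac\beta2\varepsilon_t^2+\frac2\beta e_t^2. \tag{9}$$

We now turn (9) into a geometric contraction. By (6) and the Cauchy–Schwarz inequality, there are fixed $K_1$ and $\theta<1$ such that
$$\Phi_t\le\sum_{j\ge0}\mathbb E[N;N>j]\,\varepsilon_{t-j}^2\le K_1J_t,\qquad J_t:=\sum_{j\ge0}\theta^j\varepsilon_{t-j}^2 .$$
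Let $\Psi_t=\Phi_t+\frac\beta2J_t$, so that $\Psi_t\le(K_1+\frac\beta2)J_t$. Since $J_t=\varepsilon_t^2+\theta J_{t-1}$, inequality (9) gives
$$\Psi_t\le\Psi_{t-1}-\frac\beta2(1-\theta)J_{t-1}+\frac2\beta e_t^2\le\varrho^2\Psi_{t-1}+\frac2\beta e_t^2,\qquad \varrho^2=1-\frac{\beta(1-\theta)}{2K_1+\beta}.$$
The sequence $\Psi$ is bounded, so iteration yields
$$\frac\beta2\varepsilon_t^2\le\Psi_t\le\frac2\beta\sum_{j\ge0}\varrho^{2j}e_{t-j}^2 .$$
Taking square roots completes the proof. ∎

**Proposition 1.** *For all large $l$ and all $\varphi\in[\underline\varphi,\bar\varphi+1/l]$, the PEIP policy with $V=\mathbb EO^\varphi$ satisfies*
$$\|Q_t-\varphi\|_a+\mathbb E|O_t-O_t^\varphi|\le K\,r_l(\bar\varphi).$$

*Proof.* The overshoot is bounded and the orders are regulated at a rate below $\mu$. Iterating the overshoot recursion into the past therefore gives
$$O_t=\sup_{k\ge0}\sum_{j=1}^k(Q_{t-l+1-j}-D_{t-j})\le B+O_t^\psi. \tag{10}$$

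Fix a realization $q$ of the entire order path, and apply Lemma 3 to it with independent demands $\hat D$. Write $\hat{\mathbb E}$ for expectation over $\hat D$, and put $f_t(o)=f(o;q_{t-l+1},\dots,q_t)$. Then $\hat{\mathbb E}\hat O_t=\hat{\mathbb E}f_t(\hat O_{t-l})$, while (4) gives $\mathbb EO^\varphi=f_t(O_t)$. Hence
$$e_t=\hat{\mathbb E}f_t(\hat O_{t-l})-f_t(O_t).$$
By Lemma 2, any $k\le l$ consecutive orders sum to at most $k\bar\varphi+B+2$. Equation (5) and Lemma 1 imply
$$0\le f_t(o)-f_t(0)\le\int_0^os_l^{\bar\varphi}(x+B+2)\,dx\le Kr_l(\bar\varphi)e^{zo}.$$
The variable $\hat O_{t-l}$ is stochastically at most $B+O^\psi$. By (7) and (10), we get $|e_t|\le Kr_l(\bar\varphi)e^{zO_t^\psi}$. Lemma 3 now gives the pathwise bound
$$|Q_t-\varphi|\le Kr_l(\bar\varphi)\sum_{j\ge0}\varrho^je^{zO^\psi_{t-j}}.$$
Minkowski's inequality and (7) prove the claim for the orders.

Finally, (6), (10) and Hölder's inequality give
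$$\mathbb E|O_t-O_t^\varphi|\le\|Q_t-\varphi\|_a\sum_{j\ge1}\mathbb P\{N\ge j\}^{1-1/a}\le Kr_l(\bar\varphi).\qquad∎$$

## 5. The Upper Bound for Long Regular Lead Times

### 5.1. A Cost Identity

Fix a reference order $\varphi\in(d_0,\mu)$ and a level $S_\varphi$ that attains $H(\varphi)$. Let
$$Z_t=O_{t-1}^\varphi+\varphi-D_{t-1}.$$
Then $O_t^\varphi=Z_t^+$, and the reference policy expedites exactly when $Z_t<0$. Let $\Pi$ be the transition operator of the Markov chain $Z$.

A *multiplier* is a non-decreasing function $g$, constant on $(-\infty,0)$, such that
$$g(x)\in\partial G(S_\varphi+x^+)\quad\text{for all }x,\qquad \mathbb Eg(Z_t)=0 .$$
By the optimality of $S_\varphi$, there is an $\omega\in[0,1]$ for which
$$g(x)=\omega G'_+(S_\varphi+x^+)+(1-\omega)G'_-(S_\varphi+x^+) \tag{11}$$
is a multiplier. For any multiplier, define
$$\lambda(x)=\sum_{k\ge0}\big(\Pi^kg(x)-\Pi^kg(-1)\big),\qquad c_g=\mathbb E\lambda(Z_t).$$
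One can read $\lambda(x)$ as the marginal holding and backlog cost of a unit until the next expedited order. Also put
$$R_l(x)=(h+p)\sum_{k\ge l}s_k^\varphi(x),\qquad \delta_l=\mathbb ER_l(O^\varphi).$$

**Lemma 4.**

*(i) The function $\lambda$ vanishes on $(-\infty,0)$, satisfies $\lambda-\Pi\lambda=g$, and obeys $0\le g(x)-g(-1)\le\lambda(x)\le K(1+x^+)$.*

*(ii) For all $x$, we have $-\delta_l\le\Pi^l\lambda(x)-c_g\le R_l(x^+)$.*

*(iii) Under Assumption 1, uniformly over $|\varphi-\varphi^*|\le1/l$ and over multipliers, $\delta_l\le Kr_l$ for large $l$, and $\|\Pi^l\lambda(Z_t)-c_g\|_\nu\to0$ for every finite $\nu\ge1$.*

*Proof.* Drive the chains started at $x$ and at $-1$ with the same demands. The first has the larger positive part. From the first time it is negative, the two have equal values of $g$. Since $g$ takes values in $[-p,h]$,
$$0\le\Pi^kg(x)-\Pi^kg(-1)\le(h+p)s_k^\varphi(x^+),$$
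and the middle term is zero for $x<0$. Together with Lemma 1, this gives the bounds in (i). Averaging over the stationary law shows that $\Pi^kg(x)\to\mathbb Eg(Z_t)=0$. The series for $\lambda-\Pi\lambda$ therefore telescopes to $g$.

Next,
$$\Pi^l\lambda(x)-\Pi^l\lambda(-1)=\sum_{k\ge l}\big(\Pi^kg(x)-\Pi^kg(-1)\big)\in[0,R_l(x^+)].$$
Averaging gives $c_g-\Pi^l\lambda(-1)\in[0,\delta_l]$, and (ii) follows.

For (iii), take $z$ and $\psi$ as in (7) with $\bar\varphi=\varphi^*$. By Lemma 1,
$$s_k^\varphi(x)\le s_k^{\varphi^*}(x+k/l)\le Ke^{zx}e^{zk/l}r_k .$$
For large $l$ we have $e^{z/l}\gamma\le\sqrt\gamma$, so summing over $k\ge l$ gives $R_l(x)\le Ke^{zx}r_l$. Comparison with the order $\psi$ also gives $R_l(x)\le K(1+x)$. Thus
$$R_l(O^\varphi)\le K\min\{r_le^{zO^\psi},\,1+O^\psi\}.$$
Now use (7), part (ii) and dominated convergence. ∎

A *stationary system* is an adapted solution of (1) that is jointly stationary with demand and has bounded regular orders and $\mathbb EY_t^2<\infty$. Stationary PEIP and TBS systems are examples. For such a system, write $\bar q=\mathbb EQ_t$ and $\Delta_t=Y_t-S_\varphi-O_t^\varphi$. By (1),
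$$\Delta_t-\Delta_{t-1}=Q_{t-l}-\varphi+Q_t^e\qquad\text{whenever }Z_t\ge0. \tag{12}$$
Define the *slack*
$$L_t=\big[G(Y_t)-G(S_\varphi+O_t^\varphi)-g(Z_t)\Delta_t\big]+\lambda(Z_t)Q_t^e .$$
Both of its terms are non-negative.

**Lemma 5.** *The cost-rate of every stationary system equals*
$$C^T(\varphi)+(c_g-c)(\bar q-\varphi)+\operatorname{Cov}\big(\Pi^l\lambda(Z_t),Q_t\big)+\mathbb EL_t. \tag{13}$$
*Moreover, $H$ is convex on $(d_0,\mu)$ and $c_g\in\partial H(\varphi)$.*

*Proof.* By Lemma 4(i), stationarity and (12),
$$\begin{aligned}\mathbb E[g(Z_t)\Delta_t]&=\mathbb E[(\lambda(Z_t)-\lambda(Z_{t+1}))\Delta_t]=\mathbb E[\lambda(Z_t)(\Delta_t-\Delta_{t-1})]\\&=\mathbb E[\lambda(Z_t)(Q_{t-l}-\varphi)]+\mathbb E[\lambda(Z_t)Q_t^e].\end{aligned}$$
Conditioning on $\mathcal F_{t-l}$ shows that the first term in the last line is $c_g(\bar q-\varphi)+\operatorname{Cov}(\Pi^l\lambda(Z_t),Q_t)$. Substituting into the cost-rate $c(\mu-\bar q)+\mathbb EG(Y_t)$ gives (13).

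For the best TBS system with another order $\varphi'$, the covariance vanishes. Then (13) gives $H(\varphi')\ge H(\varphi)+c_g(\varphi'-\varphi)$. So $H$ has a supporting line at every point. ∎

### 5.2. The Optimality Gap

Appendix B extends this calculation to policies that need not be stationary. Call $\bar q$ a *mean regular order* of a policy if it is a limit point of $(1-\alpha)\sum_{t\ge0}\alpha^t\mathbb EQ_t$ as $\alpha\uparrow1$.

**Proposition 2.** *Suppose that Assumption 1 holds and $l$ is large. Every policy $u$ with finite cost-rate and bounded initial state has a mean regular order $\bar q\in[0,\mu]$. If $\varphi$ is the point of $[\varphi^*-1/l,\varphi^*+1/l]$ nearest to $\bar q$, then*
$$C^u\ge C^T(\varphi)-Kr_l .$$

**Theorem 1.** *Let demand have finite mean and let Assumption 1 hold. For all large $l$,*
$$0\le C^{P*}(l)-C^*(l)\le K\,l^{-3/2}\gamma^l .$$
*The PEIP parameters $S=S_{\varphi^*}$ and $V=\mathbb EO^{\varphi^*}$, which do not depend on $l$, achieve this bound.*

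*Proof.* Apply Proposition 1 with $\varphi=\bar\varphi=\varphi^*$. By (2) and the Lipschitz continuity of $G$, the stated policy costs at most $C^{T*}+Kr_l$. Proposition 2 gives $C^*(l)\ge C^{T*}-Kr_l$. ∎

## 6. The Lower Bound for Integer Demand

### 6.1. The Corner Condition

**Assumption 2.** *Demand is integer-valued, Assumption 1 holds with a rational $\varphi^*$, and $H'_-(\varphi^*)<c<H'_+(\varphi^*)$.*

This is the typical situation for integer demand. Let $c_0=\lim_{\varphi\downarrow d_0}H'_+(\varphi)$, which lies in $[0,\infty)$ by Lemma 5. Assumption 1 fails for $c<c_0$.

**Proposition 3.** *Fix $h$, $p$, $l^e$ and a non-degenerate integer-valued demand distribution with finite mean. Assumption 1 holds for every $c>c_0$. Assumption 2 holds on an open set of premiums whose complement in $(c_0,\infty)$ has Lebesgue measure zero.*

The proof is in Appendix C.

Assumption 2 is in force until the end of the proof of Theorem 2. Fix an integer $b\ge1$ with $b\varphi^*\in\mathbb Z$, and demand values $d_1<\varphi^*<d_2$ of positive probability. Write $O_t^*=O_t^{\varphi^*}$ and $S^*=S_{\varphi^*}$. The variable $O_t^*$ takes values in $b^{-1}\mathbb Z$, and $G$ is affine between consecutive integers.

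**Lemma 6.** *We have $\mathbb EG'_-(S^*+O^*)<0<\mathbb EG'_+(S^*+O^*)$.*

*Proof.* The function $S\mapsto\mathbb EG(S+O^*)$ is affine between consecutive points of $b^{-1}\mathbb Z$. If either inequality fails, it has a minimizer at some distance $\kappa>0$ from $b^{-1}\mathbb Z$. Use this minimizer as the reference level, with the multiplier (11). Then $g(0)=g(-1)$, and so $\lambda(0)=0$.

Apply Lemma 5 to the TBS system with the same level and the order $\varphi^*+\delta$, where $|\delta|$ is small. By (6), $|\Delta_t|\le|\delta|N_t$, where $N_t$ has geometric tails and does not depend on $\delta$.

The first term of $L_t$ vanishes if $|\Delta_t|<\kappa$. The second is positive only if $Z_t\ge1/b$ and the perturbed system expedites, in which case $|\Delta_t|=Z_t\ge1/b$. Thus, almost surely, $L_t=0$ for all sufficiently small $|\delta|$. By (12),
$$L_t/|\delta|\le(h+p)N_t+\lambda(Z_t)(N_t+N_{t-1}+1),$$
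and the right side is integrable. Hence $\mathbb EL_t=o(|\delta|)$, and (13) gives
$$H(\varphi^*+\delta)\le H(\varphi^*)+c_g\delta+o(|\delta|).$$
The convex function $H$ is then differentiable at $\varphi^*$, contrary to Assumption 2. ∎

### 6.2. The Cost of Order Fluctuations

Let $m=b(d_2-d_1)$, and measure the fluctuation of the orders by
$$\Sigma_t=Q[t-m+1,t]-m\varphi^* .$$
The next lemma shows that fluctuations create slack at first order in any stationary system.

**Lemma 7.** *There is a multiplier at $\varphi^*$, independent of $l$, such that for all large $l$ every stationary system satisfies*
$$\mathbb EL_t\ge\kappa\,\mathbb E\big[|\Sigma_t|;\,O_t^*\le\varphi^*\big].$$

*Proof.* By Lemma 6, there is an $x^*\ge0$ with $\mathbb P\{O^*=x^*\}>0$ and $G'_-(S^*+x^*)<G'_+(S^*+x^*)$.

In (11), use a weight $\omega_0$ for $x<0$ and a weight $\omega_1$ for $x\ge0$. Fix a sufficiently small positive value of $\omega_1-\omega_0$. Lemma 6 and the intermediate value theorem then give $0<\omega_0<\omega_1<1$ with $\mathbb Eg(Z_t)=0$. The resulting multiplier has two properties.

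- If $O_t^*=x^*$, then $g(Z_t)$ is one of at most two interior points of $\partial G(S^*+x^*)$. The first term of $L_t$ is then at least $\kappa|\Delta_t|$.
- If $Z_t\ge x^*$, then $\lambda(Z_t)\ge g(x^*)-g(-1)>0$. The second term of $L_t$ is then at least $\kappa Q_t^e$.

Let $E_t$ be the event that $O_t^*=x^*$ and that $D_t,\dots,D_{t+m-1}$ consist of $b(d_2-\varphi^*)$ values $d_1$ followed by $b(\varphi^*-d_1)$ values $d_2$. On $E_t$, the variables $Z_{t+1},\dots,Z_{t+m}$ are all at least $x^*$, and $Z_{t+m}=x^*$. By (12),
$$\Sigma_{t+m-l}=\Delta_{t+m}-\Delta_t-Q^e[t+1,t+m]\quad\text{on }E_t .$$
The two properties give $\kappa|\Sigma_{t+m-l}|\mathbf 1_{E_t}\le L[t,t+m]$.

Put $s=t+m-l$, so that $\Sigma_s$ is $\mathcal F_s$-measurable. By the coupling in Lemma 4, the law of the reference overshoot after $l-m$ steps converges in total variation to its stationary law, uniformly over starting points in $[0,\varphi^*]$. For large $l$, therefore,
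$$\mathbb P(E_t\mid\mathcal F_s)\ge\mathbb P(E_t)/2>0\quad\text{on }\{O_s^*\le\varphi^*\}.$$
Neither $m$ nor $\mathbb P(E_t)$ depends on $l$. Taking expectations proves the lemma. ∎

We next show that projection forces such fluctuations. The proof examines how the newest order responds to the last demand. Earlier orders cannot cancel this response, because they were placed before that demand was seen.

**Lemma 8.** *Fix $K_0$. For all large $l$, every PEIP policy with $\mathbb E|Q_t-\varphi^*|+\mathbb E|O_t-O_t^*|\le K_0r_l$ satisfies*
$$\mathbb E\big[|\Sigma_t|;\,O_t^*\le\varphi^*\big]\ge\kappa r_l .$$

*Proof.* Let $\eta=1/(4b)$ and define the $\mathcal F_{t-1}$-measurable event
$$F=\Big\{O_{t-1}^*=0,\quad O_{t-1}+\sum_{j=1}^l|Q_{t-j}-\varphi^*|\le\eta\Big\}.$$
Since $lr_l\to0$, Markov's inequality gives $\mathbb P(F)\ge\frac12\mathbb P\{O^*=0\}>0$ for large $l$. On $F$ we have $O_t^*\le\varphi^*$.

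Fix a history in $F$. For $i=1,2$, let $o^{(i)},q^{(i)},\Sigma^{(i)}$ be the values of $O_t,Q_t,\Sigma_t$ when $D_{t-1}=d_i$. Both $d_1$ and $d_2$ are at distance at least $4\eta$ from $\varphi^*$, so $o^{(1)}\ge3\eta$ and $o^{(2)}=0$. We claim that
$$|\Sigma^{(1)}|+|\Sigma^{(2)}|\ge\eta\,s_l^{\varphi^*}(0). \tag{14}$$

This is immediate if $|\Sigma^{(2)}|\ge\eta$. Otherwise, for each $k\le l$, the first $k$ entries of $(Q_{t-l+1},\dots,Q_{t-1},q^{(2)})$ sum to at least $k\varphi^*-2\eta$. Write $f(o,q)$ for $f(o;Q_{t-l+1},\dots,Q_{t-1},q)$. Restricting the integral in (5) to $[2\eta,3\eta]$ gives
$$f(o^{(1)},q^{(2)})-f(0,q^{(2)})\ge\eta\,s_l^{\varphi^*}(0).$$
By (4), $f(0,q^{(2)})=V=f(o^{(1)},q^{(1)})$. Since $f$ is 1-Lipschitz in the last order, the left side is at most $|q^{(2)}-q^{(1)}|=|\Sigma^{(2)}-\Sigma^{(1)}|$. This proves (14).

The demand $D_{t-1}$ is independent of $\mathcal F_{t-1}$, so the expectation in the lemma is at least
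$$\mathbb P(F)\,\min_i\mathbb P\{D=d_i\}\;\eta\,s_l^{\varphi^*}(0).$$
Lemma 1 completes the proof. ∎

### 6.3. The Exact Order

**Theorem 2.** *Under Assumption 2, there are constants $0<\kappa<K$ such that, for all large $l$,*
$$\kappa\,l^{-3/2}\gamma^l\le C^{P*}(l)-C^{T*}\le C^{P*}(l)-C^*(l)\le K\,l^{-3/2}\gamma^l .$$
*In particular, this holds for every non-degenerate integer-valued demand distribution with finite mean, all $h,p,l^e$, and almost every $c>c_0$.*

*Proof.* The middle inequality holds because TBS is admissible, and the last is Theorem 1. For the first, it suffices to consider PEIP policies whose cost-rate $C$ is at most $C^{T*}+r_l$. All estimates below are uniform over these policies. By Assumption 2, there is a $\kappa_0>0$ with
$$C^T(\varphi)\ge C^{T*}+\kappa_0|\varphi-\varphi^*|,\qquad\varphi\in(d_0,\mu). \tag{15}$$

*Step 1: locating the parameters.* Let $\varphi$ be the point given by Proposition 2. That proposition and (15) imply $|\varphi-\varphi^*|\le Kr_l<1/l$. Hence $\varphi=\bar q$ and
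$$|\bar q-\varphi^*|\le Kr_l. \tag{16}$$
This excludes $V=0$, for which $\bar q\le d_0$, and $S=-\infty$, for which $\bar q=\mu$.

Jensen's inequality gives $V=\mathbb EO_t\ge\mathbb E(Q_{t-l}-D_{t-1})^+\ge\mathbb E(\bar q-D)^+\ge\kappa$. To bound $V$ from above, note that
$$\mu-\bar q=\mathbb EQ_t^e\le\mathbb E[D_{t-1};O_t=0].$$
Since $D$ is integrable, (16) forces $\mathbb P\{O_t=0\}\ge\kappa$. Both $\mathbb P\{O_t=0\}G(S)$ and $G(S+V)$ are at most $\mathbb EG(S+O_t)\le K$. As $G(y)\to\infty$ when $|y|\to\infty$, both $S$ and $S+V$ are bounded.

It follows that $V=\mathbb EO^{\varphi_V}$ for some $\varphi_V$ in a fixed compact subinterval of $(d_0,\mu)$. Proposition 1 on that interval shows that $|\bar q-\varphi_V|$ is exponentially small. By (16), $|\varphi_V-\varphi^*|\le1/l$ for large $l$.

We may now apply Proposition 1 again, with $\underline\varphi<\bar\varphi=\varphi^*$. It gives $\|Q_t-\varphi_V\|_a+\mathbb E|O_t-O_t^{\varphi_V}|\le Kr_l$. Then (16) gives $|\varphi_V-\varphi^*|\le Kr_l$, and (6) gives $\mathbb E|O_t^{\varphi_V}-O_t^*|\le Kr_l$. Therefore
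$$\|Q_t-\varphi^*\|_a+\mathbb E|O_t-O_t^*|\le Kr_l. \tag{17}$$

*Step 2: the benefit of reacting is negligible.* For any reference order within $1/l$ of $\varphi^*$, Hölder's inequality, Lemma 4(iii) and (17) give
$$\big|\operatorname{Cov}(\Pi^l\lambda(Z_t),Q_t)\big|\le\|\Pi^l\lambda(Z_t)-c_g\|_{a/(a-1)}\,\|Q_t-\varphi^*\|_a=o(r_l). \tag{18}$$

*Step 3: two uses of the cost identity.* Apply (13) with reference order $\bar q$. By (15) and (18),
$$C-C^{T*}\ge\kappa_0|\bar q-\varphi^*|-o(r_l).$$
Apply it again with reference order $\varphi^*$ and the multiplier of Lemma 7. By Lemmas 7 and 8, (17) and (18),
$$C-C^{T*}\ge\kappa r_l-|c_g-c|\,|\bar q-\varphi^*|-o(r_l).$$
Here $c_g$ does not depend on $l$. Multiply the first inequality by $|c_g-c|/\kappa_0$ and add it to the second. The terms in $|\bar q-\varphi^*|$ cancel, and the lower bound follows. ∎

Some restriction on the demand distribution is necessary for the first inequality of Theorem 2.

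**Proposition 4.** *If demand has a bounded density and Assumption 1 holds, then*
$$\limsup_{l\to\infty}\frac{C^{P*}(l)-C^{T*}}{l^{-3/2}\gamma^l}\le0 .$$

*Proof.* Use the reference order $\varphi^*$ and put $\varepsilon_t=Q_t-\varphi^*$. The multiplier $g(x)=G'(S_{\varphi^*}+x^+)$ is Lipschitz. For $x\ge0$, the coupling in Lemma 4 therefore gives
$$\lambda(x)\le K\min\{x,1\}\sum_ks_k^{\varphi^*}(x)\le Kx .$$
In a stationary system that expedites up to $S_{\varphi^*}$, the inequality $\lambda(Z_t)Q_t^e>0$ implies $Z_t=-\Delta_t$. With (12), this yields
$$\mathbb EL_t\le K(\mathbb E\Delta_t^2+\mathbb E\varepsilon_t^2).$$

For TBS with order $\varphi^*+\delta$, the right side is $O(\delta^2)$ by (6). So $H$ is differentiable at $\varphi^*$ and $c_g=c$.

For the PEIP policy of Theorem 1, choose $a'\in(1,a)$. By (6), the Cauchy–Schwarz and Hölder inequalities, the boundedness of the orders and Proposition 1,
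$$\mathbb E\Delta_t^2+\mathbb E\varepsilon_t^2\le K\|\varepsilon_t^2\|_{a'}\le Kr_l^{a/a'}=o(r_l).$$
The covariance in (13) is $o(r_l)$ as in (18). Hence this policy costs $C^{T*}+o(r_l)$. ∎

## 7. Extension to Lost Sales

Consider a lost sales system with lead time $l-1$, holding cost $h$ and penalty $c$. Its leftover stock follows the recursion of $O_t$, and lost sales take the place of expedited orders. The PIL policy with level $U\ge0$ chooses $Q_t$ so that
$$Q_t+f(O_t;Q_{t-l+1},\dots,Q_{t-1})=U. \tag{19}$$
From an empty initial state, (19) has a non-negative solution in every period (van Jaarsveld and Arts 2024, Lemma 1).

**Theorem 3.** *Let demand have finite mean, let an optimal constant order $\varphi^*$ lie in $(d_0,\mu)$, and put $\gamma=\gamma_{\varphi^*}$.*

*(i) The best PIL policy has optimality gap $O(l^{-3/2}\gamma^l)$.*

*(ii) Suppose that demand is integer-valued and*
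$$h\sum_{n\ge1}\mathbb P\{\mathbf D^n<n\varphi^*\}<c<h\sum_{n\ge1}\mathbb P\{\mathbf D^n\le n\varphi^*\}. \tag{20}$$
*Then, for all large $l$, every PIL policy costs at least $\kappa\,l^{-3/2}\gamma^l$ more than the constant order $\varphi^*$. For integer-valued demand, (20) holds for almost every $c>h\,\mathbb P\{D=d_0\}/\mathbb P\{D>d_0\}$.*

*Proof.* Take $G(y)=hy^++p(-y)^+$, with $p$ so large that $p\,\mathbb P\{O^\varphi=0\}>h$ for all $\varphi$ near $\varphi^*$. Near $\varphi^*$ we then have $S_\varphi=0$ and $H(\varphi)=h\mathbb EO^\varphi$. By convexity, $\varphi^*$ also minimizes $C^T$. Every lost sales policy is a policy for (1) with $Y_t=O_t$ and the same cost.

The proofs of Proposition 2 and Lemmas 4–7 use only that $G$ is convex, has slopes in $[-p,h]$, grows linearly in both directions and, in Section 6, is affine between integers. They therefore apply here.

By (3), the two series in (20) are the one-sided derivatives of $h\mathbb EO^\varphi$ at $\varphi^*$. For integer demand, this derivative is a locally uniformly convergent sum of step functions with rational jump points. It increases from $h\sum_{n\ge1}\mathbb P\{D=d_0\}^n$ to infinity. So (20) implies Assumption 2, and (20) holds for almost every $c$ in the stated range.

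The PIL state stays in a compact set, and its update and expected one-period cost are continuous in the state. Take a weak limit of the time-averaged state laws along horizons that attain the cost-rate. This gives a stationary version that satisfies (19) and has the same cost-rate. Match the level to an order $\varphi$ through $U=\varphi+\mathbb EO^\varphi$. It remains to check the five places where (4) was used.

1. In Lemma 2, orders lie in $[0,U]$, and (8) becomes $\varepsilon_t+\sum_j\mathbb P\{j<A\le l-1\}\varepsilon_{t-1-j}\le K\theta^l$. The summation over a window is unchanged.
2. In Lemma 3, set $e_t=\varepsilon_t+\mathbb E\hat\Delta_{t-1}$. Then $\Phi_t\le\mathbb E(\hat\Delta_{t-1}+\varepsilon_t)^2=\Phi_{t-1}-\varepsilon_t^2+2\varepsilon_te_t$, which is (9) with $\beta=1$.
3. In Proposition 1, equation (19) gives the same formula for $e_t$, with $f_t(o)=f(o;q_{t-l+1},\dots,q_{t-1})$. The bound is unchanged because $r_{l-1}(\bar\varphi)\le Kr_l(\bar\varphi)$.
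4. In Lemma 8, equations (19) and (5) give $q^{(2)}-q^{(1)}\ge\eta s_{l-1}^{\varphi^*}(0)$ directly, which implies (14).
5. In Step 1 of Theorem 2, $U=\bar q+\mathbb EO_t$ lies between $\bar q$ and $\mu+C/h$. By (16), the matching order lies in a fixed compact subinterval of $(d_0,\mu)$.

The proofs of Theorems 1 and 2 now give (i) and (ii). ∎

## 8. An Example

Let demand be $0$ with probability $1/5$ and $2$ with probability $4/5$. Take $l^e=0$, $h=c=1$ and $p=9$.

At $\varphi=1$, the walk $W$ is a simple random walk that moves up with probability $1/5$. It stays negative forever with probability $3/5$, so $\mathbb P\{O^\varphi=0\}>1/2$ for $\varphi$ near $1$. At $S=2$, the function $S\mapsto\mathbb EG(S+O^\varphi)$ has left derivative $1-8\,\mathbb P\{O^\varphi=0\}<0$ and right derivative $1$. Hence $S_\varphi=2$ and $H(\varphi)=2/5+\mathbb EO^\varphi$ near $\varphi=1$.

The expected number of visits of $W$ to a level $k\ge0$, counting time zero, is $\frac53\,4^{-k}$. By (3),
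$$H'_-(1)=\tfrac59<c<\tfrac{11}9=H'_+(1).$$
Assumption 2 therefore holds with $\varphi^*=1$. Here $\mathbb EO^*=1/3$, $C^{T*}=4/3$, $z^*=\log2$ and $\gamma=4/5$. Theorem 2 gives
$$C^{P*}(l)-\tfrac43=\Theta\big(l^{-3/2}\,0.8^{\,l}\big),\qquad C^{P*}(l)-C^*(l)=\Theta\big(l^{-3/2}\,0.8^{\,l}\big),$$
and both differences are positive for large $l$. For this instance, the bound of Moradi et al. (2026) is $O(l\,\tilde\gamma^{\,l})$ with $\tilde\gamma=3\sqrt2/5\approx0.849$.

## 9. Concluding Remarks

Under Assumption 1, the long lead time guarantee for PEIP improves to $O(l^{-3/2}\gamma^l)$. For integer demand and almost every premium above $c_0$, no further improvement in order is possible, however the two policy parameters are tuned. In these instances PEIP eventually loses to TBS, so no dominance theorem can hold for general demand.

The loss is exponentially small, and we have not quantified the lead time at which the ranking reverses. Our results are therefore consistent with the large advantage of PEIP observed at short lead times. They also concern real-valued orders and do not cover versions of the policies that round to integers. Finally, we have not determined the exact order of the PEIP gap for continuous demand or for the exceptional premiums.

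## Appendix A. Proof of Lemma 1

Drop the superscript $\varphi$ from $W$ and $s$. Let $\tilde{\mathbb P}$ be the law under which each increment is reweighted by $e^{z_\varphi(\varphi-D)}/\gamma_\varphi$. Under $\tilde{\mathbb P}$, the increments are centered and non-degenerate and have all moments. For such a walk,
$$\tilde{\mathbb P}\Big\{\min_{k\le n}W_k\ge-x\Big\}\le\frac{K(1+x)}{\sqrt n},\qquad \sup_y\tilde{\mathbb P}\{y\le W_n\le y+1\}\le\frac K{\sqrt n}.$$
The first bound holds for all $x\ge0$ and $n\ge1$, for any centered walk with finite positive variance (Kozlov 1976). It therefore also holds for $-W$. The second follows from the Berry–Esseen theorem.

Let $n\ge3$, and split the increments into three blocks of length at least $\lfloor n/3\rfloor$. Suppose that $x+W_k\ge0$ for all $k\le n$ and that $x+W_n\in[j,j+1)$. Then three things hold:

- the partial sums of the first block are at least $-x$;
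- the reversed partial sums of the last block are at most $j+1$;
- the sum of the middle block lies in a unit interval determined by the other two blocks.

The $\tilde{\mathbb P}$-probability of this event is thus at most $K(1+x)(2+j)n^{-3/2}$. Undoing the change of measure gives
$$s_n(x)\le K(1+x)n^{-3/2}\gamma_\varphi^n\sum_{j\ge0}(2+j)e^{z_\varphi(x-j)}\le Ke^{zx}r_n(\varphi).$$

For the lower bound, the Berry–Esseen theorem gives a constant $y_0$ such that $\tilde{\mathbb P}\{0\le W_n\le y_0\}\ge n^{-1/2}$ for large $n$. Thus $\mathbb P\{W_n\ge0\}\ge\kappa n^{-1/2}\gamma_\varphi^n$. If $W_n\ge0$, the cyclic shift of the increments that starts after a minimum of $W_0,\dots,W_{n-1}$ has non-negative partial sums. Hence $s_n(0)\ge\mathbb P\{W_n\ge0\}/n$. Small $n$ are absorbed in the constants, since $0<s_n(x)\le1$.

Finally, Chernoff's bound gives $s_k(x)\le\min\{1,e^{z_\varphi x}\gamma_\varphi^k\}$. Summing over $k$ proves the third estimate. ∎

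## Appendix B. Proof of Proposition 2

Fix $l$ and $u$, and write $\langle x_t\rangle=(1-\alpha)\sum_{t\ge0}\alpha^t\mathbb Ex_t$. Since $C^u<\infty$ and $G$ grows linearly, $\sum_{t\le n}\mathbb E[|Y_t|+Q_t^e]=O(n)$. By (1), the same holds for $\sum_{t\le n}\mathbb EQ_t$. Averaging (1) gives
$$\langle Q_t^e\rangle=\mu-\langle Q_t\rangle+o(1)\qquad(\alpha\uparrow1).$$
So a mean regular order $\bar q\in[0,\mu]$ exists. Let $\alpha\uparrow1$ along a sequence on which $\langle Q_t\rangle\to\bar q$.

Take the reference order $\varphi$ from the statement and any multiplier. Start the reference chain at $Z_0=-1$, and define $\Delta_t$ as in Section 5. Put
$$\lambda_\alpha(x)=\sum_{k\ge0}\alpha^k\big(\Pi^kg(x)-\Pi^kg(-1)\big).$$
This function is non-decreasing, vanishes for $x<0$, and increases to $\lambda$ as $\alpha\uparrow1$. Also,
$$\lambda_\alpha-\alpha\Pi\lambda_\alpha=g-\zeta_\alpha,\qquad \zeta_\alpha=(1-\alpha)\sum_{k\ge0}\alpha^k\Pi^kg(-1)\to0 .$$
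Because $Z_t\le\varphi t$, we have $\lambda_\alpha(Z_t)\le K(1+t)$, so the series below converge absolutely. Summation by parts and (12) give
$$\begin{aligned}\big\langle(g(Z_t)-\zeta_\alpha)\Delta_t\big\rangle&=(1-\alpha)\sum_{t\ge1}\alpha^t\,\mathbb E[\lambda_\alpha(Z_t)(\Delta_t-\Delta_{t-1})]\\&\ge(1-\alpha)\sum_{t\ge1}\alpha^t\,\mathbb E[\lambda_\alpha(Z_t)(Q_{t-l}-\varphi)]\\&\ge\alpha^l\,\Pi^l\lambda_\alpha(-1)\,\langle Q_t\rangle-\varphi c_g .\end{aligned}$$
The last step uses $Q_{t-l}\ge0$, the bound $\mathbb E[\lambda_\alpha(Z_t)\mid\mathcal F_{t-l}]\ge\Pi^l\lambda_\alpha(-1)$ for $t\ge l$, and $\mathbb E\lambda_\alpha(Z_t)\le\Pi^t\lambda(-1)\le c_g$.

The averages $\langle|\Delta_t|\rangle$ stay bounded, so the term in $\zeta_\alpha$ vanishes in the limit. By monotone convergence and Lemma 4(ii),
$$\liminf\,\langle g(Z_t)\Delta_t\rangle\ge(c_g-\delta_l)\bar q-c_g\varphi .$$
Convexity gives $G(Y_t)\ge G(S_\varphi+Z_t^+)+g(Z_t)\Delta_t$, and $\langle G(S_\varphi+Z_t^+)\rangle\to H(\varphi)$. The upper Abel limit of a non-negative sequence is at most its upper Cesàro limit. Therefore
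$$C^u\ge C^T(\varphi)+(c_g-c)(\bar q-\varphi)-\mu\delta_l .$$

If $\bar q\ne\varphi$, then $\bar q-\varphi$ has the sign of $\varphi-\varphi^*$. Since $c_g\in\partial H(\varphi)$ and $c\in\partial H(\varphi^*)$, the middle term is non-negative. Lemma 4(iii) completes the proof. ∎

## Appendix C. Proof of Proposition 3

The function $H$ is constant on $[0,d_0]$ and continuous at $d_0$. On $(d_0,\mu)$ it is convex with non-negative subgradients. It is therefore convex on $[0,\mu)$.

We first show that $H(\varphi)\to\infty$ as $\varphi\uparrow\mu$. The overshoot recursion gives, for every $n$,
$$\mathbb E(W_n^\varphi)^+\le\mathbb E|O_{t+n}^\varphi-O_t^\varphi|\le2\,\mathbb E|S_\varphi+O^\varphi|\le K(1+H(\varphi)).$$
If $H$ were bounded, then $\mathbb E(n\mu-\mathbf D^n)^+$ would be bounded in $n$, which is impossible for non-degenerate demand. Hence $H'_+(\varphi)\to\infty$, and Assumption 1 holds for every $c>c_0$.

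It remains to show that the Stieltjes measure $dH'_+$ gives no mass to the irrational points of $(d_0,\mu)$. The disjoint open intervals $(H'_-(\varphi),H'_+(\varphi))$, with $\varphi$ rational, then cover $(c_0,\infty)$ up to a null set. Assumption 2 holds on each of them.

*A subgradient at irrational points.* Let $\varphi$ be irrational. The supremum defining $O_t^\varphi$ is attained at a unique index $A_t$, and $A_{t+1}=A_t+1$ whenever $Z_{t+1}\ge0$. By Lemma 4(i) and stationarity,
$$\mathbb E[g(Z_t)A_t]=\mathbb E[\lambda(Z_{t+1})(A_{t+1}-A_t)]=c_g. \tag{21}$$

Write $A_\varphi=A_0$. With an independent copy of $\mathbf D^{l^e+1}$, put
$$\xi_\varphi=O_0^\varphi-\mathbf D^{l^e+1}=A_\varphi\varphi-M_\varphi ,$$
where $M_\varphi$ is an integer. Let $F_\varphi$ be the distribution function of $\xi_\varphi$, and let $\upsilon$ be independent and uniform on $(0,1)$. The randomized rank
$$\rho_\varphi=(1-\upsilon)F_\varphi(\xi_\varphi-)+\upsilon F_\varphi(\xi_\varphi)$$
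is uniform on $(0,1)$. Let $\chi_\varphi=h$ if $\rho_\varphi>h/(h+p)$, and $\chi_\varphi=-p$ otherwise. Then $\mathbb E\chi_\varphi=0$.

The number $-S_\varphi$ is an $h/(h+p)$-quantile of $\xi_\varphi$. Almost surely, therefore, $\chi_\varphi=h$ when $S_\varphi+\xi_\varphi>0$ and $\chi_\varphi=-p$ when $S_\varphi+\xi_\varphi<0$. A tie is decided by $\upsilon$ alone. Thus $\mathbb E[\chi_\varphi\mid\mathcal F_0]=g(Z_0)$ for a multiplier of the form (11). By (21) and Lemma 5,
$$\mathbb E[\chi_\varphi A_\varphi]\in\partial H(\varphi).$$

*Variation between fractions.* Fix $[\underline\varphi,\bar\varphi]\subset(d_0,\mu)$, and let $N$ be the last $k$ with $k\bar\varphi\ge D[-k,-1]$. Then $A_\varphi\le N$ throughout this interval, and $\mathbb P\{N>n\}\le K\theta^n$.

The fractions with denominator at most $n$ cut the interval into at most $Kn^2$ open pieces. Let $\varphi$ and $\varphi'$ be irrational points of one piece. For all integers $j$ and $k$ with $|k|\le n$, the numbers $k\varphi-j$ and $k\varphi'-j$ have the same sign. This has two consequences.

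- On $\{N\le n\}$, we have $(A_\varphi,M_\varphi)=(A_{\varphi'},M_{\varphi'})$.
- Any two outcomes in $\{N\le n\}$ are ordered in the same way by $\xi_\varphi$ and by $\xi_{\varphi'}$, ties included.

Using the same $\upsilon$ for both ranks, we get $|\rho_\varphi-\rho_{\varphi'}|\le\mathbb P\{N>n\}$ on $\{N\le n\}$. Since $\rho_\varphi$ is uniform,
$$\mathbb P\{\chi_\varphi\ne\chi_{\varphi'},\,N\le n\}\le2\,\mathbb P\{N>n\}.$$
It follows that
$$\big|\mathbb E[\chi_\varphi A_\varphi]-\mathbb E[\chi_{\varphi'}A_{\varphi'}]\big|\le2(h+p)\big(n\,\mathbb P\{N>n\}+\mathbb E[N;N>n]\big)\le Kn\theta^n .$$
Letting $\varphi$ and $\varphi'$ approach the two ends of the piece shows that $dH'_+$ gives it mass at most $Kn\theta^n$. The irrational points of $(\underline\varphi,\bar\varphi)$ therefore have total mass at most $Kn^3\theta^n$ for every $n$. This mass is zero. ∎
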